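# Censored peaks-over-threshold inference without Gaussian integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold models for spatial extremes are most safely fitted with the low values censored, but the censored likelihood contains normal integrals whose dimension grows with the number of sites. Score matching avoids these integrals but does not censor. We show that for Brown–Resnick Pareto processes one can do both. We construct a closed-form estimating function that uses only the values above the threshold, is exactly unbiased, and costs a few matrix operations on the exceeding sites. For power variograms on square grids, its efficiency relative to the full censored likelihood tends to one as the mesh shrinks, even if the region grows rapidly. On a fixed region the estimator asymptotically attains the censored Cramér–Rao bound with a number of events that is polylogarithmic in the number of sites. For arbitrary sites and variograms, an augmented version loses at most a fixed power of an explicit logarithmic factor.

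## 1 Introduction

An event that is extreme in one part of a region is usually ordinary in much of the rest. An $r$-Pareto process (Dombry and Ribatet, 2015) fitted to all its values is therefore biased by observations that the limit model was never meant to describe. The standard remedy is to censor the components below the threshold (Wadsworth and Tawn, 2014; Huser et al., 2016). For the Brown–Resnick model, each event then contributes a normal distribution function with one dimension per censored site, and the normalizing constant requires a further such function for every site.

De Fondeville and Davison (2018) extended censored likelihood to a few hundred sites by quasi-Monte Carlo integration. To reach thousands of sites they turned to the gradient score of Hyvärinen (2005), with weights that imitate censoring. The imitation is incomplete, because the derivative of the log density at an exceeding site still involves the low values at the other sites. In their simulations from the domain of attraction, censored likelihood was usually the more accurate method under moderate dependence.

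This choice between censoring and computation has persisted; see Dombry et al. (2024) for a review. The fast methods of Lederer and Oesting (2023) and Zhong et al. (2024) use uncensored vectors. Richards et al. (2024) train neural estimators on censored simulations, and Shi et al. (2026) add a nugget to the model and treat the smooth field as latent. Outside extreme value theory, Givens et al. (2025) approximate scores for incomplete data by importance sampling or variational methods. Bhattacharyya et al. (2025) fit censored Gaussian vectors one pair at a time, with a sample size polynomial in the condition number. We know of no closed-form censored procedure that has been shown to match the full censored likelihood in high dimensions.

This paper provides one. We construct an explicit function of the values above the threshold whose conditional expectation, given the values above a slightly higher threshold, is the censored likelihood score up to an additive constant. This function serves both as an estimating function and as a means of bounding the intractable Fisher information. Threshold stability allows the two thresholds to be compared exactly.

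Several ingredients are classical. We use the heat equation of Plackett (1954) and integration by parts with matrix weights, as in Barp et al. (2019). Writing a score as the conditional expectation of a divergence is a device from Malliavin calculus (Gobet, 2001), as is the variance formula for a double divergence (Nualart and Zakai, 1988). The new elements are a kriging weight that censors exactly, and bounds on the resulting variance that remain sharp as the dimension grows.

Section 2 describes the model and the censored likelihood. Section 3 defines the estimating function and gives results valid for any variogram. Section 4 establishes full efficiency on dense grids, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Modelling censored exceedances

### 2.1 Log-Gaussian Pareto processes

Consider $I\ge2$ sites with semi-variogram matrix $\Gamma=(\gamma_{ij})$, a smooth function of $\theta\in\mathbb R^p$. A vector $b$ is a contrast if $b^T\mathbf 1=0$. We assume that $\|b\|_*^2=-b^T\Gamma b$ is positive for every non-zero contrast. We write $e_i$ for the coordinate vectors, $\mathrm{Id}$ for the identity matrix and $\preceq$ for the positive semi-definite order.

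For an observation $x$ with standardized margins and a threshold $u$, put $y=\log(x/u)$. On this scale the Brown–Resnick exponent measure $\Lambda$ has the following description, valid for any site $o$ (Engelke et al., 2015). The component $y_o$ has intensity $e^{-t}\,dt$ on $\mathbb R$. Independently, the differences $y_i-y_o$ are Gaussian with means $-\gamma_{io}$ and covariances $\Sigma^{(o)}_{ij}=\gamma_{io}+\gamma_{jo}-\gamma_{ij}$.

If $\lambda$ is the density of $\Lambda$, then
$$
q:=-\nabla_y\log\lambda=\Theta(y+\Gamma e_o)+e_o,\qquad \Theta\mathbf 1=0,\qquad \mathbf 1^Tq=1, \tag{1}
$$
where $\Theta$ is the Hüsler–Reiss precision matrix (Engelke and Hitz, 2020).

The margin on a subset $S$ of sites has the same form. Denote its density by $\lambda_S$ and its precision matrix by $\Theta_S$, padded with zeros where necessary. Standard Gaussian identities give
$$
|v|_S^2:=v^T\Theta_Sv=\min\{x^T\Theta x:x_S=v_S\}=\sup_b\frac{(b^Tv)^2}{\|b\|_*^2}, \tag{2}
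$$
the supremum being over contrasts supported on $S$. In particular, $\Theta_S$ increases with $S$, and $(v_i-v_j)^2\le2\gamma_{ij}|v|_S^2$ for $i,j\in S$. We also have
$$
\Lambda(y_i>0)=1,\qquad \Lambda(y_i>0,\,y_j>0)=2\big\{1-\Phi\big(\sqrt{\gamma_{ij}/2}\big)\big\}\le e^{-\gamma_{ij}/4}. \tag{3}
$$

### 2.2 Censored likelihood

The censored observation is $y^+=\{\max(y_i,0)\}_{i}$, and its exceedance set is $B=\{i:y_i>0\}$. An event is retained if it lies in a non-empty open set $A\subset A_{\max}=\{y:\max_iy_i>0\}$. We require that $A$ be increasing and that membership of $A$ be determined by $y^+$.

The usual choice is $A_{\max}$ itself. Applying the risk functionals of de Fondeville and Davison (2018) to the exceeding values gives the regions
$$
A=\Big\{y:\sum_{i\in B}e^{\xi y_i}>r_0\Big\},\qquad \xi>0,\quad r_0\ge1. \tag{4}
$$

Let $Y$ have distribution $\Lambda(\cdot\cap A)/\Lambda(A)$, with expectation $\mathbb E$. For $\delta>0$, write $A_\delta=A+\delta\mathbf 1\subset A$. Threshold stability means that
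$$
\mathbb E\{f(Y-\delta\mathbf 1)1_{A_\delta}(Y)\}=e^{-\delta}\,\mathbb Ef(Y). \tag{5}
$$

Put $U^\circ=\nabla_\theta\log\lambda$. The score and Fisher information of the censored likelihood are
$$
U=\mathbb E(U^\circ\mid Y^+)-\mathbb EU^\circ,\qquad \mathcal I=\mathbb E(UU^T).
$$
Both terms in $U$ involve high-dimensional normal integrals.

## 3 Inference with exact censoring

### 3.1 Definition and properties

Fix $0<\delta\le1$ and an integer $m\ge5$, and set
$$
w(t)=\frac{t_+^m}{t_+^m+(\delta-t)_+^m},\qquad w_i=w(y_i),\qquad W=\mathrm{diag}(w_1,\dots,w_I).
$$
Thus $w_i=0$ when $y_i\le0$, and $w_i=1$ when $y_i\ge\delta$. For $W\ne0$, let $\bar w$ be the vector with components $w_i/\sum_jw_j$, and define
$$
R=\{(\mathrm{Id}-W)\Theta+W\}^{-1}W. \tag{6}
$$
This is the kriging smoother with nugget variance $(1-w_i)/w_i$ at site $i$. It ignores the censored sites and interpolates exactly at those above $\delta$.

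We also need a smooth version $\chi$ of the indicator of $A$. It must depend only on $y^+$, have four bounded continuous derivatives, satisfy $1_{A_\delta}\le\chi\le1_A$, and vanish where $\sum_iw_i\le1/2$. Fix a smooth increasing function $\eta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $A_{\max}$ and for the region (4), respectively, we take
$$
\chi_0=\eta\Big(2\sum_iw_i-1\Big),\qquad \chi=\chi_0\,\eta\Big\{\frac1{\xi\delta}\log\Big(\sum_iw_ie^{\xi y_i}/r_0\Big)\Big\}. \tag{7}
$$

For a component $\theta_k$ of $\theta$, put $\Delta=\Delta_k=-\partial\Gamma/\partial\theta_k$ and
$$
M=\chi R\Delta R^T,\qquad g=\chi R\Delta\bar w,
$$
both taken to be zero when $W=0$. With $\partial_i=\partial/\partial y_i$, the $k$th components of our two estimating functions are
$$
\psi=\frac12q^TMq-\frac12\mathrm{tr}(M\Theta)-\sum_{i,j}q_j\,\partial_iM_{ij}+\frac12\sum_{i,j}\partial_i\partial_jM_{ij}, \tag{8}
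$$
$$
\phi=q^Tg-\sum_i\partial_ig_i. \tag{9}
$$

The main one is $\psi$; the function $\phi$ is needed only for the general bound in Section 3.2. If $y\in A_\delta$ has no component in $[0,\delta]$, then $\psi$ is the marginal score $\nabla_\theta\log\lambda_B$. That score alone would be biased, because $B$ is selected by the data. The derivative terms in (8) correct for the selection.

**Theorem 1.** *Let $K=-\mathbb E(\nabla_\theta\psi)$ and $J=\mathbb E(\psi\psi^T)$.*

*(i) The functions $\psi$ and $\phi$ vanish outside $A$, and are unchanged if computed in the marginal model on $B$. They therefore depend only on $y^+$. Given $\chi$ and its first two derivatives, each component costs $O(|B|^3)$ arithmetic operations.*

*(ii) We have $\mathbb E\psi=\mathbb E\phi=0$ and $K=\mathbb E(\psi U^T)$, with*
$$
K_{kl}=\tfrac12\,\mathbb E\{\chi\,\mathrm{tr}(\Theta R\Delta_k\Theta R\Delta_l)\}.
$$

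*(iii) On $A_\delta$,*
$$
\mathbb E\{\psi\mid(Y-\delta\mathbf 1)^+\}=\mathbb E\{U^\circ\mid(Y-\delta\mathbf 1)^+\}.
$$

*(iv) With a generalized inverse if necessary,*
$$
KJ^{-1}K\ \preceq\ \mathcal I\ \preceq\ e^\delta J.
$$

The left-hand side in (iv) is the Godambe information of $\psi$. Hence the two matrices needed for standard errors also bound the efficiency lost relative to censored likelihood, without that likelihood being evaluated.

### 3.2 Efficiency for arbitrary variograms

From now on we choose $m$ so that
$$
2^m\ge10^3\,I\,\big(1+\max_{i,j}\gamma_{ij}+\max_i\Theta_{ii}\big). \tag{10}
$$
Put $\beta=m/\delta$ and write $\partial_v$ for the derivative in direction $v$. We assume that
$$
|\partial_v\chi|\le C_0\beta\|v\|_\infty,\qquad |\partial_v\partial_{v'}\chi|\le C_0\beta^2\|v\|_\infty\|v'\|_\infty. \tag{11}
$$
Appendix B shows that $\chi_0$ satisfies (11) with an absolute constant. When $\delta=1$, the second function in (7) does so with a constant depending only on $\xi$.

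Let $G$ be the covariance matrix of the projection of $U$ on the span of the $2p$ components of $\psi$ and $\phi$. This is the Godambe information of their best linear combination (Hansen, 1982). Let $\mathcal I^{(o)}$ be the Fisher information in an uncensored Pareto vector selected by $y_o>0$.

**Theorem 2.** *Take $\delta=1$ and assume (10) and (11). For $a\in\mathbb R^p$ with $a^T\mathcal Ia>0$, put*
$$
L=m+\log_+\frac{\max_oa^T\mathcal I^{(o)}a}{\Lambda(A)\,a^T\mathcal Ia}.
$$
*Then*
$$
a^TGa\ \ge\ c\,L^{-16}\,a^T\mathcal Ia,
$$
*where $c>0$ depends only on $C_0$.*

No spatial structure is assumed and $p$ is arbitrary, so the unrestricted Hüsler–Reiss model is included. If the right-hand side of (10) and the information ratio in $L$ are at most polynomial in $I$, we can arrange that $L=O(\log I)$. The loss is then at most polylogarithmic in the dimension.

### 3.3 Domain of attraction

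Let $X^1,\dots,X^N$ be independent copies of a non-negative vector $X$. Suppose that $u\Pr(X/u\in\cdot)$ converges vaguely to the Brown–Resnick exponent measure with parameter $\theta_0$. Put $Y^n=\log(X^n/u)$, and let $N_u$ be the number of retained events.

Let $f_\theta$ consist of $p$ fixed linear combinations of the components of $\psi$ and $\phi$. Define $K_f=\mathbb E(fU^T)$ and $J_f=\mathbb E(ff^T)$ at $\theta_0$.

**Proposition.** *Suppose that $I$ is fixed, $K_f$ is invertible, $u\to\infty$ and $N/u\to\infty$. With probability tending to one, the equation $\sum_nf_\theta(Y^n)=0$ has a root $\hat\theta$, and these roots can be chosen to be consistent. If in addition the mean of $f_{\theta_0}$ for a retained event is $o\{(u/N)^{1/2}\}$, then*
$$
N_u^{1/2}(\hat\theta-\theta_0)\to\mathcal N\{0,K_f^{-1}J_f(K_f^{-1})^T\}
$$
*in distribution.*

No density or moment condition is placed on the values below the threshold. They may, for example, include exact zeros.

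## 4 Dense grids

### 4.1 Full efficiency

Now let the sites be $h\{1,\dots,n\}^2$, with $I=n^2$ and $1/n\le h\le1$. We use the anisotropic power model
$$
\gamma_\theta(s)=(s^TVs)^{\kappa/2},\qquad \theta=(\kappa,V), \tag{12}
$$
where $0<\kappa<2$ and $V$ is a positive definite $2\times2$ matrix. This is a reparametrization of the model that de Fondeville and Davison (2018) fitted to rainfall. Take $A=A_{\max}$, $\chi=\chi_0$ and $m=\lceil4\log I\rceil$, and define
$$
\varepsilon=\delta+\delta^{-4}h^{2\kappa/(4+\kappa)}(\log I)^{10}.
$$

**Theorem 3.** *There are constants $C$ and $\varepsilon_0>0$, depending only on $\theta$, such that if $\varepsilon\le\varepsilon_0$ then*
$$
\mathbb E\{(\psi-U)(\psi-U)^T\}\preceq C\varepsilon\,\mathcal I,\qquad KJ^{-1}K\succeq(1-C\varepsilon)\,\mathcal I.
$$
*Moreover $K$, $J$ and the matrix with entries $\frac12\mathbb E\,\mathrm{tr}(\Theta_B\Delta_k\Theta_B\Delta_l)$ all lie between $(1-C\varepsilon)\mathcal I$ and $(1+C\varepsilon)\mathcal I$.*

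The choice $\delta=h^{2\kappa/(20+5\kappa)}(\log I)^2$ gives $\varepsilon=2\delta$. As the mesh shrinks, (8) therefore reproduces the censored likelihood score with vanishing relative error, for every linear combination of the parameters. The side $nh$ of the region may grow faster than any power of $1/h$, so the region may be much larger than the range of dependence.

The theorem also measures the cost of censoring. For the logarithm of a factor multiplying the variogram, the trace equals $|B|-1$. The information per event is then asymptotic to $I/\{2\Lambda(A_{\max})\}$, whereas a fully observed Gaussian field gives $(I-1)/2$. Censoring thus divides the information by the extremal coefficient of the region.

### 4.2 More sites than events

The next result covers the common situation in which sites far outnumber events.

**Theorem 4.** *In the setting of Section 4.1, take $h=1/n$ and $\delta=1/\log I$. Let $Y^1,\dots,Y^{N_u}$ be independent copies of $Y$ under $\theta_0$, and suppose that $I\to\infty$ and $N_u/(\log I)^{16}\to\infty$. With probability tending to one, the equation $\sum_j\psi_\theta(Y^j)=0$ has exactly one root $\hat\theta$ within distance $(\log I)^{-10}$ of $\theta_0$. This root satisfies*
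$$
(N_u\mathcal I)^{1/2}(\hat\theta-\theta_0)=(N_u\mathcal I)^{-1/2}\sum_jU(Y^j)+o_p(1)\ \to\ \mathcal N(0,\mathrm{Id})
$$
*in distribution.*

The conclusion also holds for exceedances of max-stable Brown–Resnick fields, provided that $N_u/u\to0$. Indeed, the number of spectral functions exceeding $u$ at some site is Poisson with mean $\Lambda(A_{\max})/u\le C/u$. Given that it is positive, it equals one with probability at least $1-C/u$, and the censored field then has exactly the law of $Y^+$.

## 5 Discussion

For the Brown–Resnick model, exact censoring can be had at the cost of a Gaussian likelihood calculation on the exceeding sites. On dense grids this entails no asymptotic loss relative to the censored likelihood.

The results have several limitations. Margins are treated as known. The function $\psi$ is not derived from a proper scoring rule, and its root is shown to be unique only locally, so a preliminary estimate is needed to locate it. Theorem 2 weakens when censoring leaves an exponentially small fraction of the information, as for nearly independent sites. Finally, the constants and logarithmic powers have not been optimized, and we report no numerical study. In applications, $\delta$ and $m$ are better chosen using Theorem 1(iv), which contains no unspecified constants.

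## A Proofs of Theorem 1 and the Proposition

### A.1 Preliminary identities

Unless matrices are required, we fix a direction $a$ and put $\Delta=\sum_ka_k\Delta_k$. We then write $\psi,\phi,U,U^\circ$ for the scalar products with $a$, and $K,J,G,\mathcal I$ for the quadratic forms in $a$.

Let $\partial_i^*f=q_if-\partial_if=-\lambda^{-1}\partial_i(f\lambda)$. Then
$$
\psi=\tfrac12\sum_{i,j}\partial_i^*\partial_j^*M_{ij},\qquad \phi=\sum_i\partial_i^*g_i.
$$
Polynomials are $\Lambda$-integrable on each set $\{y_o>0\}$, and hence on $A_{\max}$. It follows that
$$
\int f_1\,\partial_i^*f_2\,d\Lambda=\int f_2\,\partial_if_1\,d\Lambda \tag{13}
$$
whenever $f_1,f_2$ are $C^1$, they and their gradients grow at most polynomially, and one of them vanishes outside $A_{\max}$. These conditions hold in every use below.

Differentiating the Gaussian factor of $\lambda$ with respect to its covariance and mean gives
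$$
\dot\lambda=\tfrac12\sum_{i,j}(\dot\gamma_{io}+\dot\gamma_{jo}-\dot\gamma_{ij})\,\partial_i\partial_j\lambda+\sum_i\dot\gamma_{io}\,\partial_i\lambda,
$$
where a dot denotes the derivative in direction $a$. Since $\sum_j\partial_j\lambda=-\lambda$, the terms involving $o$ cancel. Therefore
$$
U^\circ=\tfrac12\sum_{i,j}\partial_i^*\partial_j^*\Delta_{ij}=\tfrac12\{q^T\Delta q-\mathrm{tr}(\Theta\Delta)\},\qquad \nabla_yU^\circ=\Theta\Delta q,\qquad \nabla_y^2U^\circ=\Theta\Delta\Theta. \tag{14}
$$

Next, put $\nu_i=w_i/(1-w_i)$. The equations defining $x=Rv$ are the first-order conditions for minimizing
$$
x^T\Theta x+\sum_{i:w_i<1}\nu_i(x_i-v_i)^2\quad\text{subject to }x_i=v_i\text{ whenever }w_i=1.
$$
For $W\neq0$ the problem is strictly convex, so the inverse in (6) exists. If $x'=Rv'$, the same equations give
$$
v'^T\Theta x=x'^T\Theta x+\sum_{i:w_i<1}\nu_i(x_i'-v_i')(x_i-v_i).
$$
Thus $\Theta R$ is symmetric, and $v^T\Theta Rv$ is the minimum value. With $B'=\{i:y_i>\delta\}$, equation (2) now yields
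$$
\Theta_{B'}\preceq R^T\Theta R\preceq\Theta R\preceq\Theta_B. \tag{15}
$$

### A.2 Proof of Theorem 1

(i) The complement of $A$ is a closed decreasing set, so it is the closure of its interior. Hence $\chi$ and its derivatives vanish there, and so do $\psi$ and $\phi$.

Suppose that no $y_i$ is zero, so that $B$ is locally constant. Let $P$ be the $I\times|B|$ matrix that sends $v_B$ to the minimizer in (2). Use a superscript $B$ for quantities computed in the marginal model. Since $w_i=0$ outside $B$,
$$
Rv=PR^Bv_B,\qquad M=PM^BP^T,\qquad g=Pg^B,\qquad P^T\Theta P=\Theta_B.
$$
Gaussian conditioning writes $\lambda(y)$ as $\lambda_B(y_B)$ times a function of $y-Py_B$. For $k\in B$, differentiation along $Pe_k$ annihilates the second factor and acts as $\partial_k$ on functions of $y_B$. Hence
$$
2\psi=\lambda^{-1}\sum_{k,l\in B}\partial_{Pe_k}\partial_{Pe_l}(M^B_{kl}\lambda)=\lambda_B^{-1}\sum_{k,l\in B}\partial_k\partial_l(M^B_{kl}\lambda_B),
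$$
and likewise for $\phi$. Components equal to zero are covered by continuity from below.

For the cost, work on $B$ and let $H$ be the inverse in (6). Then
$$
\partial_iH=w'(y_i)He_ie_i^T(\Theta-\mathrm{Id})H,\qquad \partial_iR=w'(y_i)He_ie_i^T\{\mathrm{Id}+(\Theta-\mathrm{Id})R\}.
$$
These formulae can be differentiated again. After a fixed number of matrix products, each of the $O(|B|^2)$ summands in (8) and (9) takes $O(1)$ operations.

(ii) Taking $f_1=1$ in (13) gives $\mathbb E\psi=\mathbb E\phi=0$. Differentiating $\int\psi\,d\Lambda=0$ in $\theta$ gives $K=\mathbb E(\psi U^{\circ T})$. This equals $\mathbb E(\psi U^T)$ because $\psi$ is a centred function of $Y^+$. Two applications of (13), together with (14), give
$$
K_{kl}=\tfrac12\,\mathbb E\,\mathrm{tr}(\chi R\Delta_kR^T\Theta\Delta_l\Theta).
$$
The stated formula follows from the symmetry of $\Theta R$.

(iii) On the open set $A_\delta$ we have $\chi=\chi_0=1$, and this set is determined by $(y-\delta\mathbf 1)^+$. We may therefore assume that $A=A_{\max}$ and $\chi=\chi_0$.

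Let $f(y)=\prod_{i\in S}f_i(y_i)$, where $S\ne\emptyset$ and each $f_i$ is smooth with compact support in $(\delta,\infty)$. If $\partial_i\partial_jf(y)\ne0$, then $y_i,y_j>\delta$. In that case $\chi=1$ and rows $i$ and $j$ of $R$ are $e_i^T$ and $e_j^T$, so $M_{ij}=\Delta_{ij}$. By (13) and (14),
$$
\int f\psi\,d\Lambda=\tfrac12\sum_{i,j}\int M_{ij}\,\partial_i\partial_jf\,d\Lambda=\tfrac12\sum_{i,j}\int\Delta_{ij}\,\partial_i\partial_jf\,d\Lambda=\int fU^\circ\,d\Lambda.
$$
By bounded convergence, the signed measure $(\psi-U^\circ)\,d\Lambda$ vanishes on all sets $\{y_i\in O_i,\ i\in S\}$ with open intervals $O_i\subset(\delta,\infty)$. By inclusion–exclusion it vanishes on $A_\delta$. These sets form a $\pi$-system generating the $\sigma$-field of $(y-\delta\mathbf 1)^+$ on $A_\delta$, which proves (iii).

(iv) The first inequality follows from (ii) and the Cauchy–Schwarz inequality. For the second, note that $U^\circ$ is invariant under shifts along $\mathbf 1$. By (5), (iii) and Jensen's inequality,
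$$
\mathcal I\le\mathbb E\{\mathbb E(U^\circ\mid Y^+)^2\}=e^\delta\,\mathbb E\big[1_{A_\delta}\mathbb E\{U^\circ\mid(Y-\delta\mathbf 1)^+\}^2\big]\le e^\delta J.\qquad\square
$$

### A.3 Proof of the Proposition

The boundary of an increasing set is Lebesgue-null, so the law of a retained censored observation converges weakly to that of $Y^+$. Since $\Pr(X_i>x)\le C/x$, its largest component exceeds $t$ with probability at most $Ce^{-t}$, uniformly for large $u$.

By Theorem 1(i), $f_\theta$ and its first two $\theta$-derivatives are continuous functions of $y^+$, bounded near $\theta_0$ by $C(1+\|y^+\|_\infty^2)$. All their moments therefore converge to those under the limit model. Also $uN_u/N\to\Lambda(A)$ in probability.

Let $\Psi(\theta)$ be the average of $f_\theta$ over the retained events. Then $\Psi(\theta_0)\to0$ and $\nabla\Psi(\theta_0)\to-K_f$ in probability, and the second derivatives are locally bounded in probability. With probability tending to one, $\theta\mapsto\theta+K_f^{-1}\Psi(\theta)$ is thus a contraction of a small ball about $\theta_0$. Its fixed point satisfies $\hat\theta-\theta_0=\{K_f^{-1}+o_p(1)\}\Psi(\theta_0)$. Lyapunov's theorem, applied given $N_u$, completes the proof. $\square$

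## B Variance bounds

In this appendix and the next we assume (10) and (11). The constants $C$ and $c$ depend only on $C_0$.

### B.1 Local norms

For a non-empty set $B$ of sites and $o\in B$, define
$$
D^2=1+2\max_{i,j\in B}\gamma_{ij},\qquad Q=\Theta_B+D^{-2}e_oe_o^T,\qquad \|v\|^2=v^TQv\quad(v\in\mathbb R^B).
$$
At a point $y$, we take $B$ to be the exceedance set and $o$ the site of the largest component.

We have $Q^{-1}=\Sigma^{(o)}+D^2\mathbf 1\mathbf 1^T$. The dual norm $(b^TQ^{-1}b)^{1/2}$ therefore extends $\|b\|_*$ to all vectors, and $e_o/D$ is a unit vector orthogonal to the contrasts. For any $b$, and any orthonormal basis $(v^k)$ for $\|\cdot\|$,
$$
\|b\|_*\le\sqrt2D\|b\|_1,\qquad \sum_k(v_i^k)^2=(Q^{-1})_{ii}\le2D^2. \tag{16}
$$

We write $\|R\|$ for the operator norm induced by $\|\cdot\|$. For matrices such as $M$, $\Delta$ and $\Gamma$, restricted to $B$, we write $\|M\|_{\rm op}$ and $\|M\|_{\rm HS}$ for the spectral and Frobenius norms of $Q^{1/2}MQ^{1/2}$. As $\Delta_{oo}=0$,
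$$
\|\Delta\|_{\rm HS}^2=\alpha^2+2\mu^2/D^2,\qquad\text{where}\quad \alpha^2=\mathrm{tr}\{(\Theta_B\Delta)^2\},\quad \mu=|\Delta e_o|_B. \tag{17}
$$

We use repeatedly that $\mathrm{tr}\{(H\Delta)^2\}$ is increasing in $H\succeq0$. Also, summing (3) over pairs of sites gives
$$
\int_{A_{\max}}D^4\,1(D^2>t)\,d\Lambda\le CI^2e^{-t/10},\qquad t\ge1. \tag{18}
$$

### B.2 Smoothness of the kriging matrix

We bound derivatives by analytic continuation. For $0<y_i<\delta$, replace $y_i$ by a complex number $t_i$ with $|t_i-y_i|\le c/\beta$, and put $\nu_i=\{t_i/(\delta-t_i)\}^m$. For $y_i\ge\delta$, hold $\nu_i=\infty$; the first two derivatives of $w$ vanish there.

If $c$ is a small absolute constant, $B$ splits into three classes:

- $B_0=\{i\in B:y_i<\delta/4\}$, on which $|\nu_i|\le2^{-m}$;
- $B_2=\{i:y_i>3\delta/4\}$, on which $|1/\nu_i|\le2^{-m}$;
- the remainder $B_1$, on which $\nu_i$ has relative distance at most $1/4$ from its value at $y_i$, so that $\mathrm{Re}\,\nu_i\ge\frac35|\nu_i|$ and $|\nu_i|\ge\frac34w(y_i)$.

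In each case $\nu_i/(1+\nu_i)$ is analytic and bounded by $C\{w(y_i)+2^{-m}\}$. Cauchy's inequality gives
$$
|w^{(k)}(y_i)|\le C\beta^k\{w(y_i)+2^{-m}\},\qquad k=1,2. \tag{19}
$$
Where $\sum_iw_i\ge1/2$, it follows that $\sum_i|w^{(k)}(y_i)|\le C\beta^k\sum_iw_i$. The same holds with factors $e^{\xi y_i}$ in both sums, with $C$ depending on $\xi$, because $w^{(k)}$ vanishes outside $(0,\delta)$. This proves the claims made after (11). It also shows that $\|\partial_v\bar w\|_1\le C\beta\|v\|_\infty$.

**Lemma 1.** *Where $\sum_iw_i\ge1/2$, the matrix $R$ of the marginal model on $B$ satisfies*
$$
\|R\|\le8,\qquad \|\partial_vR\|\le C\beta\|v\|_\infty,\qquad \|\partial_v\partial_{v'}R\|\le C\beta^2\|v\|_\infty\|v'\|_\infty.
$$
*The same holds if $\Theta_B$ is replaced in (6) by a complex matrix $\Theta'$ with $|z^*(\Theta'-\Theta_B)x|\le|z|_B|x|_B/10$ for all complex $x,z$.*

*Proof.* With the complex weights above, suppose that $x$ solves $\{(\mathrm{Id}-W)\Theta'+W\}x=Wv$. Put $z=x-v$ and $\sigma=|z|_B+|v|_B$. Then $(\Theta'x)_i=-\nu_iz_i$, which we read as $z_i=-(\Theta'x)_i/\nu_i$ on $B_2$. Moreover $|(\Theta'x)_i|\le2\Theta_{ii}^{1/2}\sigma$.

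We first show that $\|z\|_\infty\le2D\sigma$. If $B_2$ contains a site $i$, then $|z_i|\le\sigma$ by (10), and $|z_j-z_i|\le D\sigma$ for every $j$.

If $B_2$ is empty, then $\mathbf 1^T\Theta'=0$ gives $\sum_i\nu_iz_i=0$. In this case $\sum_{B_1}|\nu_i|\ge1/3$ and $\sum_{B_0}|\nu_i|\le10^{-3}$, so $|\sum_i\nu_i|\ge\frac12\sum_i|\nu_i|$. The claim follows from $z_j\sum_i\nu_i=\sum_i\nu_i(z_j-z_i)$.

Now consider the terms of $\mathrm{Re}\,z^*\Theta'x=\sum_i\mathrm{Re}\,\bar z_i(\Theta'x)_i$. They are non-positive on $B_1$, at most $2^{2-m}D^2\sigma^2$ on $B_0$, and at most $2^{2-m}\Theta_{ii}\sigma^2$ on $B_2$. By (10), their sum is at most $\sigma^2/10$. Hence
$$
|z|_B^2-|z|_B|v|_B\le\mathrm{Re}\,z^*\Theta_Bx\le\sigma^2/5,
$$
which forces $|z|_B\le2|v|_B$. Consequently $\|z\|_\infty\le6D|v|_B$ and $\|x\|\le8\|v\|$.

Taking $v=0$ shows that the system is non-singular. Thus $R$ is analytic and bounded by $8$ on a polydisc of radius $c/\beta$, and Cauchy's inequalities finish the proof. $\square$

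### B.3 Variance of the estimating function

We use the little Grothendieck theorem (Pisier, 2012, Section 5). It states that if $T$ is a linear map from $\mathbb R^B$ to a real Hilbert space with $\|Tv\|\le\|v\|_\infty$, then for any vectors $v^k$,
$$
\sum_k\|Tv^k\|^2\le\frac\pi2\max_i\sum_k(v_i^k)^2. \tag{20}
$$
For a bilinear map we apply (20) to each argument in turn. The second application takes values in a direct sum of Hilbert spaces.

For $\rho>0$, let $n_\rho$ be the smallest size of a set $S\subset B$ such that every $i\in B$ has $2\gamma_{ij}\le\rho^2$ for some $j\in S$. Put $\mathcal A=\mathbb E\alpha^2$.

**Lemma 2.** *We have $e^{-\delta}\mathcal A/2\le K\le\mathcal A/2$ and*
$$
J\le\mathcal A/2+C\beta^4\,\mathbb E\Big[D^4\min\big\{\|\Delta\|_{\rm HS}^2,\ \rho\|\Delta\|_{\rm HS}^2+n_\rho\|\Delta\|_{\rm op}^2\big\}\Big].
$$

*Proof.* The bounds on $K$ follow from Theorem 1(ii), (15) and (5).

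By (13),
$$
4J=\sum_{i,j,k,l}\mathbb E(M_{kl}\,\partial_k\partial_l\partial_i^*\partial_j^*M_{ij}).
$$
Move $\partial_k\partial_l$ to the right using $\partial_k\partial_i^*=\partial_i^*\partial_k+\Theta_{ik}$, and apply (13) again. This gives
$$
J=\mathbb E\big[\tfrac12\mathrm{tr}\{(M\Theta)^2\}+T_1+\tfrac14T_2\big],
$$
where
$$
T_1=\sum_{i,j,k,l}(\partial_iM_{kl})\,\Theta_{lj}\,(\partial_kM_{ij}),\qquad T_2=\sum_{i,j,k,l}(\partial_i\partial_jM_{kl})(\partial_k\partial_lM_{ij}).
$$
By (15), $\mathrm{tr}\{(M\Theta)^2\}\le\alpha^2$. It remains to bound $T_1$ and $T_2$ at a fixed $y$.

Since $M=PM^BP^T$, both can be computed in the marginal model on $B$. Both are tensor contractions, so they can be evaluated in an orthonormal basis for $\|\cdot\|$. In such a basis $\Theta_B$ is an orthogonal projection. For the rest of the proof, indices refer to this basis.

Lemma 1 and (11) give, in each of the two matrix norms,
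$$
\|\partial_vM\|\le C\beta\|v\|_\infty\|\Delta\|,\qquad \|\partial_v\partial_{v'}M\|\le C\beta^2\|v\|_\infty\|v'\|_\infty\|\Delta\|. \tag{21}
$$
By (16) and (20),
$$
\sum_k\|\partial_kM\|_{\rm HS}^2+\sum_{k,l}\|\partial_k\partial_lM\|_{\rm HS}^2\le C\beta^4D^4\|\Delta\|_{\rm HS}^2. \tag{22}
$$
The Cauchy–Schwarz inequality now gives the first term of the minimum.

For the second, take a set $S$ attaining $n_\rho$. Choose the basis so that the vectors $v^k$ with $k>n_\rho$ span $\{v:v_S=0\}$. A unit vector in this subspace has $|v_i|\le\rho$ by (2), so $\sum_{k>n_\rho}(v_i^k)^2\le\rho^2$.

When the sums in (22) are restricted to $k>n_\rho$, the bound therefore improves to $C\beta^4D^2\rho^2\|\Delta\|_{\rm HS}^2$. By the Cauchy–Schwarz inequality, the terms of $T_1$ and $T_2$ with $k>n_\rho$ or $i>n_\rho$ total at most $C\beta^4D^3\rho\|\Delta\|_{\rm HS}^2$.

The remaining terms have $i,k\le n_\rho$, so both factors involve only the first $n_\rho$ rows of a derivative of $M$. The Frobenius norm of these rows is at most $n_\rho^{1/2}$ times the spectral norm. Applying (20) to these rows, with the spectral form of (21), bounds the remaining terms by $C\beta^4D^4n_\rho\|\Delta\|_{\rm op}^2$. $\square$

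## C Proof of Theorem 2

Put $t=C_1L$, where $C_1\ge40$ will be chosen large; the other constants do not depend on $C_1$. Then $\beta=m\le t$. Let $\mathcal M=\mathbb E\mu^2$ and $F=t\mathcal A+\mathcal M$.

*Upper bound on the information.* The Gaussian description of $\Lambda$ gives
$$
\mathcal I^{(o)}=\tfrac12\mathrm{tr}\{(\Theta\Delta)^2\}+e_o^T\Delta\Theta\Delta e_o.
$$
Hence $\|\Delta\|_{\rm HS}^2\le2\max_o\mathcal I^{(o)}$ at every $y$. By (18) and the definition of $L$,
$$
\zeta:=\mathbb E\{D^4\|\Delta\|_{\rm HS}^2\,1(D^2>t)\}\le Ce^{2L-t/10}\,\mathcal I\le Ce^{-t/20}\,\mathcal I.
$$
Splitting at $D^2=t$ and using (17), we find
$$
\mathbb E(D^2\alpha^2)\le t\mathcal A+\zeta,\qquad \mathbb E(D^2\|\Delta\|_{\rm HS}^2)\le2F+\zeta,\qquad \mathbb E(D^4\|\Delta\|_{\rm HS}^2)\le2tF+\zeta. \tag{23}
$$
Theorem 1(iv) and Lemma 2 give $\mathcal I\le eJ\le Ct^5F+Ct^4e^{-t/20}\mathcal I$. For large $C_1$ the last term can be absorbed, so
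$$
\mathcal I+J\le Ct^5F,\qquad \zeta\le t^{-4}F. \tag{24}
$$

*Variance of $\phi$.* Lemma 1, (11), (16) and the bound on $\partial_v\bar w$ give, on $B$,
$$
\|g\|\le CD\|\Delta\|_{\rm HS},\qquad \|\partial_vg\|\le C\beta D\|\Delta\|_{\rm HS}\|v\|_\infty.
$$
By (20), any orthonormal basis then satisfies
$$
\sum_k\|\partial_{v^k}g\|^2\le C\beta^2D^4\|\Delta\|_{\rm HS}^2. \tag{25}
$$
Integrating by parts as in Lemma 2, and using (23)–(25), we obtain
$$
\mathbb E\phi^2=\mathbb E\Big(g^T\Theta g+\sum_{i,j}\partial_ig_j\,\partial_jg_i\Big)\le Ct^3F. \tag{26}
$$

*Covariance of $\phi$ with the score.* By (13) and (14),
$$
\mathbb E(\phi U)=\mathbb E(g^T\Theta\Delta q)=\mathbb E\sum_ie_i^T\Delta\Theta\,\partial_ig.
$$
The sum may be computed on $B$, since $\Theta g=\Theta_Bg^B$. It equals
$$
\partial_{\mathbf 1}(\bar w^T\Delta\Theta g)-(\partial_{\mathbf 1}\bar w)^T\Delta\Theta g+(e_o-\bar w)^T\Delta\Theta\,\partial_{\mathbf 1}g+\sum_i(e_i-e_o)^T\Delta\Theta\,\partial_ig. \tag{27}
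$$

Every contrast $b$ on $B$ satisfies $|\Delta b|_B\le\alpha\|b\|_*$. Both $\partial_{\mathbf 1}\bar w$ and $e_o-\bar w$ are contrasts, so the second and third terms of (27) are at most $C\beta D^2\alpha\|\Delta\|_{\rm HS}$ in absolute value.

For the fourth term, take an orthonormal basis $(v^k)$ of $\{v\in\mathbb R^B:v_o=0\}$. Then $e_i-e_o=\sum_kv_i^k\,\Theta_Bv^k$, and the term equals
$$
\sum_k(\Delta\Theta_Bv^k)^T\Theta_B\,\partial_{v^k}g.
$$
Since $\sum_k|\Delta\Theta_Bv^k|_B^2=\alpha^2$, the same bound follows from (25).

The first term of (27) has expectation $\mathbb E(\bar w^T\Delta\Theta g)$, by (13) and $\mathbf 1^Tq=1$. By (15),
$$
\bar w^T\Delta\Theta g=\chi\,(\Delta\bar w)^T\Theta R\,(\Delta\bar w)\ge1_{A_\delta}|\Delta\bar w|_{B'}^2\ge\tfrac12\,1_{A_\delta}|\Delta e_o|_{B'}^2-CD^2\alpha^2.
$$
The site $o$ is unchanged by shifts along $\mathbf 1$, so (5) applies to the first term on the right. Combining these bounds with (23) and the Cauchy–Schwarz inequality gives
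$$
\mathbb E(\phi U)\ge\frac{\mathcal M}{2e}-Ct\{(t\mathcal A+\zeta)F\}^{1/2}. \tag{28}
$$

*Conclusion.* Fix a small constant $c_1>0$. Suppose first that $\mathcal A\le c_1t^{-3}F$. Then $\mathcal M\ge F/2$, and the last term of (28) is at most $C(c_1+t^{-2})^{1/2}F$. For small $c_1$ and large $C_1$ we obtain $\mathbb E(\phi U)\ge cF$. By (26),
$$
G\ge\{\mathbb E(\phi U)\}^2/\mathbb E\phi^2\ge ct^{-3}F.
$$
Otherwise Lemma 2 gives $K\ge ct^{-3}F$, and (24) gives $G\ge K^2/J\ge ct^{-11}F$. In both cases (24) yields $G\ge ct^{-16}\mathcal I$. $\square$

## D Proof of Theorem 3

Write $\ell=\log I$, denote the true parameter by $\theta_0=(\kappa,V)$, and let $a$ be a unit vector. Constants may now depend on $\theta_0$, and all norms are those of $\theta_0$. Taking $\varepsilon_0$ small makes $h$ small and $I$ large.

The model (12) has the spectral representation
$$
\gamma_\theta(s)=\int_{\mathbb R^2}(1-\cos\omega^Ts)f_\theta(\omega)\,d\omega,\qquad f_\theta(\omega)=c_\kappa(\det V)^{-1/2}(\omega^TV^{-1}\omega)^{-1-\kappa/2},
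$$
with $c_\kappa$ positive and analytic. Write $f=f_{\theta_0}$. For a contrast $b$, put $\hat b(\omega)=\sum_jb_je^{\mathrm i\omega^Ts_j}$. Parseval's identity on $[-\pi/h,\pi/h]^2$ gives
$$
\|b\|_*^2=\int|\hat b|^2f\ge ch^\kappa\|b\|_2^2\ge c\|b\|_2^2/I. \tag{29}
$$
By (2), $\Theta_{ii}\le CI$. Since also $\gamma_{ij}\le CI$, condition (10) holds for large $I$.

### D.1 Upper bounds

**Lemma 3.** *For every set $B$ of grid sites, every $o\in B$ and every complex $\theta$ with $|\theta-\theta_0|\le c/\ell$, we have $\|\Gamma_\theta\|_{\rm op}\le C$. Consequently $\|\Delta\|_{\rm op}\le C\ell$ and $\|\Delta\|_{\rm HS}^2\le C\ell^2|B|$.*

*Proof.* The spectral representation extends analytically. It satisfies $|f_\theta(\omega)|\le C|\omega|^{-2-\kappa'}$, where $\kappa'$ is the real part of the shape parameter in $\theta$.

For fixed $k$, we thus have $|f_\theta|\le Cf$ on $I^{-k}\le|\omega|\le I^k$. Elsewhere we use $|\hat b|^2\le I\|b\|_2^2\min(1,2I|\omega|^2)$. For large $k$, this shows that the other frequencies contribute at most $C\|b\|_2^2/I$ to $\int|\hat b|^2|f_\theta|$. By (29),
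$$
\int|\hat b|^2|f_\theta|\le C\|b\|_*^2. \tag{30}
$$
Hence $|b^T\Gamma_\theta b'|\le C\|b\|_*\|b'\|_*$ for contrasts $b,b'$.

Since $e_o^T\Gamma_\theta e_o=0$, it remains to show that $|b^T\Gamma_\theta e_o|\le CD\|b\|_*$ for real contrasts on $B$. Place $s_o$ at the origin and let $d=\max(1,\max_{j\in B}|s_j|)$. Then $d^{\kappa'}\le Cd^\kappa\le CD^2$, and
$$
b^T\Gamma_\theta e_o=\int\sum_jb_j(1-\cos\omega^Ts_j)f_\theta(\omega)\,d\omega.
$$
By (30) and the Cauchy–Schwarz inequality, the range $|\omega|>1/d$ contributes at most $Cd^{\kappa/2}\|b\|_*$.

For $|\omega|\le1/d$, put $k_\omega(s)=(1-\cos\omega^Ts)\varphi(s/d)$, where $\varphi$ is smooth, compactly supported and equal to one on the unit disc. The function $k_\omega(d\,\cdot)$ has fixed compact support, and its derivatives of each order are $O(d^2|\omega|^2)$. Fourier inversion and scaling give
$$
\Big|\sum_jb_jk_\omega(s_j)\Big|\le C\|b\|_*\Big(\int|\hat k_\omega|^2/f\Big)^{1/2}\le C\|b\|_*\,d^{2-\kappa/2}|\omega|^2.
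$$
Integrating against $|f_\theta|$ over $|\omega|\le1/d$ again gives $Cd^{\kappa/2}\|b\|_*$. This proves the first assertion. The others follow from Cauchy's inequality in $\theta$. $\square$

### D.2 Lower bound

**Lemma 4.** *For small $h$, we have $\Lambda(A_{\max})\,\mathcal A\ge cI/\ell^2$.*

*Proof.* The function $p_a=\dot f/f$ lies in the four-dimensional space $\mathcal P$ spanned by $\log(\omega^TV^{-1}\omega)$ and the ratios $\omega^TH\omega/\omega^TV^{-1}\omega$ with $H$ symmetric. This space contains the constants.

The map $a\mapsto p_a$ is injective, since $\dot\gamma\equiv0$ forces $a=0$. Moreover $p_a(\omega/h)=p_a(\omega)+a_\kappa\log h$, where $a_\kappa$ is the $\kappa$-component of $a$. The inverse of this rescaling has norm $O(\ell)$ on $\mathcal P$. In any fixed norm on $\mathcal P$, therefore,
$$
\|p_a(\cdot/h)\|\ge c/\ell. \tag{31}
$$

Let $b^0$ be the five-point Laplacian on $\mathbb Z^2$. Consider the filters $b$ obtained by adding to $b^0$ one of its translates, for which $|\hat b|^2=2|\hat b^0|^2(1+\cos k^T\omega)$ with $k\in\mathbb Z^2$.

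Suppose that $p\in\mathcal P$ and $\int|\hat b|^2pf=0$ for all these filters. Then the even periodic function $|\hat b^0|^2\sum_j(pf)(\cdot+2\pi j)$ has zero Fourier coefficients, so the sum vanishes outside $2\pi\mathbb Z^2$. Near the origin the terms with $j\neq0$ have a bounded sum, whereas $pf$ is unbounded unless $p=0$. Thus $p=0$. It follows that four of the filters satisfy $\max_b|\int|\hat b|^2pf|\ge c\|p\|$ on $\mathcal P$.

By (31) and scaling, one of these four filters, placed on the grid of mesh $h$, satisfies $|b^T\Delta b|\ge ch^\kappa/\ell$. The value of $b^T\Delta b$ is the same for all translates. The Gram matrix of the translates for $\|\cdot\|_*$ has spectral norm at most $Ch^\kappa$, because the periodization of $|\hat b|^2f$ is bounded when $\kappa<2$.

If $k_B$ translates are supported in $B$, their Gram matrix has Frobenius norm at most $Ch^\kappa k_B^{1/2}$. Summing over them and applying the Cauchy–Schwarz inequality for matrices gives
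$$
ck_Bh^\kappa/\ell\le\Big|\sum b^T\Delta b\Big|\le C\alpha h^\kappa k_B^{1/2}.
$$
Thus $\alpha^2\ge ck_B/\ell^2$.

The grid contains at least $I/2$ translates. For the support $S$ of any one of them, $\Lambda(S\subset B)$ is the Gaussian expectation of $\min_{i\in S}e^{y_i-y_o}$, for a fixed $o\in S$. This tends to one as $h\to0$. Hence $\int k_B\,d\Lambda\ge I/4$. $\square$

### D.3 Completion of the proof

Cover the grid by at most $4I(h/h')^2$ squares of side $h'=h^{4/(4+\kappa)}$. Let $Z$ be a continuous centred Gaussian field with semi-variogram $\gamma$ and $Z(0)=0$. The event that $B$ meets a given square has $\Lambda$-measure at most the expectation of $\sup_{|s|\le2}e^{Z(s)}$, which is finite.

Choose one exceeding site in each square that meets $B$. With $\rho=Ch'^{\kappa/2}$, this gives
$$
\int n_\rho\,d\Lambda\le CI(h/h')^2,
$$
while $\int|B|\,d\Lambda=I$ by (3). Squares of side one show in the same way that $\Lambda(A_{\max})\le CIh^2$.

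Insert these bounds and Lemma 3 into Lemma 2, using (18) on the set $D^2>30\ell$. Since $h'^{\kappa/2}=(h/h')^2=h^{2\kappa/(4+\kappa)}\ge1/I$, we obtain
$$
\Lambda(A_{\max})(J-\mathcal A/2)\le C\beta^4\ell^4h^{2\kappa/(4+\kappa)}I.
$$
Lemma 4 and $\beta\le5\ell/\delta$ now give $J\le(1+C\varepsilon)\mathcal A/2$.

We also have $e^{-\delta}\mathcal A/2\le K\le\mathcal A/2$ and $K^2/J\le\mathcal I\le e^\delta J$. Thus $K$, $J$ and $\mathcal I$ all equal $\{1+O(\varepsilon)\}\mathcal A/2$, uniformly in $a$. Finally, $\mathbb E(\psi-U)^2=J-2K+\mathcal I$, and in matrix notation
$$
a^TKJ^{-1}Ka\ge(a^TKa)^2/a^TJa.
$$
These give the two displayed assertions of the theorem. $\square$

## E Proof of Theorem 4

Here $D$ and $\Lambda(A_{\max})$ are bounded, $\beta\le5\ell^2$ and $\varepsilon\to0$. Theorem 3 and Lemmas 3 and 4 show that the eigenvalues of $\mathcal I$, $K$ and $J$ lie between $cI/\ell^2$ and $CI\ell^2$.

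*An envelope.* On a complex ball of radius $c/\ell$ about $\theta_0$, with $c$ small, Lemma 3 and Cauchy's inequality give
$$
\|\Gamma_\theta-\Gamma_{\theta_0}\|_{\rm op}\le1/11,\qquad \|\Delta_\theta\|_{\rm op}\le C\ell.
$$
The precision matrix is the inverse of the form $-\Gamma_\theta$ on contrasts, so it satisfies the condition on $\Theta'$ in Lemma 1. Hence $\psi_\theta$ is analytic on this ball and (21) holds there. By (1), in the marginal model on $B$,
$$
\|q_\theta\|_*^2\le C(1+y^T\Theta y).
$$

Let $T$ be a linear map of $\mathbb R^B$ with $\|Tv\|\le\|v\|_\infty$. Then (16) and (20) give $|\mathrm{tr}\,T|\le CD|B|^{1/2}$. Apply this to real and imaginary parts, once for the third term of (8) and twice for the fourth. These terms are at most $C\beta\ell I^{1/2}\|q_\theta\|_*$ and $C\beta^2\ell I$, respectively. The first two terms are at most $C\ell(\|q_\theta\|_*^2+I)$. Cauchy's inequality then yields, on the ball of half the radius,
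$$
|\nabla_\theta^k\psi_\theta(y)|\le C\ell^{5+k}(I+y^T\Theta y),\qquad k=0,1,2. \tag{32}
$$

*Moments.* Let $\tilde Y$ be Gaussian with mean $-\Gamma e_1$ and covariance $\Sigma^{(1)}$. If $f\ge0$ is invariant under shifts along $\mathbf 1$, integrating out $y_1$ gives
$$
\int_{A_{\max}}f\,d\Lambda=\mathrm E\{f(\tilde Y)\max_ie^{\tilde Y_i}\}\le C\{\mathrm Ef(\tilde Y)^2\}^{1/2}.
$$
By Lemma 3, $\tilde Y^T\Theta\tilde Y$ is at most a constant plus twice a chi-squared variable with $I-1$ degrees of freedom. Each component of $U^\circ(\tilde Y)$ is a centred Gaussian polynomial of degree two, with variance at most $CI\ell^2$. Its eighth moment is therefore at most $CI^4\ell^8$. As $\Lambda(A_{\max})\ge1$, these bounds and Jensen's inequality give
$$
\mathbb E(Y^T\Theta Y)^2\le CI^2,\qquad \mathbb E|U|^4\le CI^2\ell^4. \tag{33}
$$

*The root.* Let $\Psi(\theta)=N_u^{-1}\sum_j\psi_\theta(Y^j)$. By (32), (33) and Chebyshev's inequality,
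$$
\sup_{|\theta-\theta_0|\le\ell^{-10}}|\nabla\Psi(\theta)+K|=O_p\{I(\ell^6N_u^{-1/2}+\ell^{-3})\}=o_p(I/\ell^2).
$$
Also $K^{-1}\Psi(\theta_0)=O_p\{\ell^3(IN_u)^{-1/2}\}=o_p(\ell^{-10})$. With probability tending to one, $\theta\mapsto\theta+K^{-1}\Psi(\theta)$ is therefore a contraction of this ball.

Its unique fixed point satisfies $\Psi(\theta_0)=\{K+o_p(I/\ell^2)\}(\hat\theta-\theta_0)$. By Theorem 3,
$$
(N_u\mathcal I)^{1/2}(\hat\theta-\theta_0)=\{\mathrm{Id}+o_p(1)\}\,(N_u\mathcal I)^{-1/2}\sum_j\psi_{\theta_0}(Y^j).
$$
Replacing $\psi$ by $U$ changes the normalized sum by a centred vector with variance $O(\varepsilon)$. Finally, (33) gives $\mathbb E|\mathcal I^{-1/2}U|^4\le C\ell^8=o(N_u)$, so Lyapunov's theorem applies. $\square$
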